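# On the frequency separation needed to estimate the common chirp rate of a multi-component chirp model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several chirps share one chirp rate, as in radar imaging of a moving target, the known asymptotic variance of the estimated rate depends on the total power and not on the frequencies. We ask how far apart the frequencies must be for the Cramér–Rao bound to stay of this order, however many components are present. The threshold is three Fourier bins. Above it we prove a non-linear stability inequality whose constant does not depend on the number $p$ of components. Below it we construct two signals with different chirp rates whose difference is exponentially small in $p$. Consequently, with polylogarithmically many components and $N$ observations, the local minimax error jumps at three bins from $N^{-5/2+o(1)}$ to order $N^{-2}$. Equally spaced frequencies do not exhibit this collapse: between two and three bins, their worst loss of information is a factor of order $p^2$.

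**Keywords:** Equal chirp rates, multi-component chirps, resolution limit, Cramér–Rao bound, least squares estimators, minimax risk.

## I. Introduction

We study the model

$$
y(n)=\sum_{k=1}^{p}\big\{A_k^0\cos(\alpha_k^0n+\beta^0n^2)+B_k^0\sin(\alpha_k^0n+\beta^0n^2)\big\}+X(n),\quad n=1,\dots,N, \tag{1}
$$

where $X(n)$ is noise. In inverse synthetic aperture radar, the frequencies $\alpha_k^0$ locate the scatterers, and the common rate $\beta^0$ must be estimated to focus the image. Shukla, Kundu, Mitra and Grover [1] studied the least squares estimator (LSE) and two sequential estimators for (1), following earlier work such as [2], [3]. For fixed $p$, fixed distinct frequencies and white noise of variance $\sigma^2$, their asymptotic variance for the LSE of $\beta^0$ is

$$
\frac{360\,\sigma^2}{N^5\sum_k\{(A_k^0)^2+(B_k^0)^2\}}. \tag{2}
$$

The frequencies are absent from (2) because their distances, measured in Fourier bins of width $2\pi/N$, tend to infinity. A real target may have many scatterers only a few bins apart. How many bins are enough to estimate the rate they share?

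For sinusoids the corresponding questions are settled. Amplitudes at known frequencies are stable above one bin and can be exponentially unstable below it [4], [5]. For unknown frequencies, Ferreira Da Costa and Mitra [6] conjectured a threshold of two bins for the Fisher information, and Hockmann [7] proved it. Diederichs [8] obtained a non-linear stability inequality for separated sinusoids. Related work treats worst-case phases [9], closely spaced sources [10], and two incoherent sources with an unknown imaging response [11]. We know of no separation threshold for model (1).

A simple example suggests the number three. The indicator $u(n)$ of the multiples of $m$ is a sum of $m$ equally spaced sinusoids. If $N=3m-1$, these are $3-1/m$ bins apart, and

$$
e^{i\beta(n-m)(n-2m)}u(n)=u(n),\qquad 1\le n\le N, \tag{3}
$$

for every $\beta$. However, this example needs about $N/3$ components. For sinusoids, tapering a pulse train gives an exponentially accurate example with few components. Here tapering fails, as Theorem 2(c) shows, because a perturbed frequency must remain real.

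This paper has two aims:

- to prove that above three bins the chirp rate is locally stable, uniformly in the number of components;
- to show that below three bins, order $\log N$ components can already make it locally impossible to estimate.

The second is the main result. The linearised form of the first follows from classical theorems on exponential systems [12], [13], but estimation needs the non-linear form.

Section II gives the assumptions and the main theorems. Section III discusses their scope, and Section IV concludes. The proofs are in the appendices.

## II. Estimation Methodology

### A. Assumptions

**Assumption 1.** $X(n)=\sum_j\zeta(j)\epsilon(n-j)$, where $\sum_j|\zeta(j)|<\infty$ and the $\epsilon(n)$ are i.i.d. with mean zero and variance $\sigma^2$.

**Assumption 2.** The parameter belongs to the set $\Theta_N(p,\Delta,h)$ defined by the following conditions:

- there are at most $p$ components, and $\sum_k(A_k^2+B_k^2)\ge1$;
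- distinct frequencies are at least $2\pi\Delta/N$ apart modulo $2\pi$;
- $|\beta-\beta_*|\le h/N^2$, where $\beta_*$ is a given initial value.

An initial interval of order $N^{-2}$ is also used in the simulations of [1].

Put $c_k=A_k-iB_k$, $a_k=N\alpha_k$, and

$$
u(t)=\sum_kc_ke^{ia_kt},\qquad \mathcal P(u)=\sum_k|c_k|^2 .
$$

The signal in (1) is $\operatorname{Re}\{e^{i\beta n^2}u(n/N)\}$. Changing $\beta$ by $\delta/N^2$ amounts to multiplying $u$ by $e^{i\delta t^2}$. We call $u$ *$\Delta$-separated* if $|a_j-a_k|\ge2\pi\Delta$ for $j\ne k$, and write

$$
\|F\|_N^2=N^{-1}\sum_{n=1}^N|F(n/N)|^2 .
$$

Positive constants $C$ and $\kappa$ may change from line to line. They depend only on $\Delta$ and, in statistical statements, on the noise law.

### B. LSE and Minimax Risk

Let $\widehat\beta$ be the chirp rate of a minimiser of the residual sum of squares over $\Theta_N$. The minimax risk is

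$$
R_N=\inf_{\widetilde\beta}\sup_{\Theta_N}E(\widetilde\beta-\beta^0)^2,
$$

with the infimum over all estimators. Ignoring the data and reporting $\beta_*$ gives $R_N\le h^2N^{-4}$.

### C. Cramér–Rao Bound

Define

$$
\operatorname{eff}(u)=\frac{180}{\mathcal P(u)}\min_{s_k\in\mathbb R,\ d_k\in\mathbb C}\int_0^1\Big|\sum_k\{ic_k(t^2+s_kt)+d_k\}e^{ia_kt}\Big|^2dt. \tag{4}
$$

For one component this equals one. For fixed $u$ with non-zero amplitudes, Gaussian white noise and irrational $\beta^0/\pi$, the Cramér–Rao bound for $\beta^0$ is asymptotic to (2) divided by $\operatorname{eff}(u)$; see Appendix C. Let $\operatorname{eff}_p(\Delta)$ be the infimum of (4) over non-zero $\Delta$-separated sums with at most $p$ terms.

### D. Main Theorems

**Theorem 1.** *For every positive $\Delta\ne3$ there is $\delta_0>0$ with the following property.*

*(a) If $\Delta>3$, $N\ge\Delta$ and $|\delta|\le\delta_0$, then any two sums $u,v$, each $\Delta$-separated modulo $2\pi N$, satisfy*

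$$
\|e^{i\delta t^2}u-v\|_N\ge\kappa|\delta|\,\mathcal P(u)^{1/2}.
$$

*(b) If $\Delta<3$, then for every $p$ and $0<\delta\le\delta_0$ there are $\Delta$-separated sums $u,v$ with $\mathcal P(u),\mathcal P(v)\ge1$, each having at most $p$ frequencies, all in $[-Cp,Cp]$, such that*

$$
\sup_{0\le t\le1}|e^{i\delta t^2}u(t)-v(t)|\le C\delta e^{-\kappa p}.
$$

*Proof.* See Appendix A for (a) and Appendix B for (b).

**Theorem 2.** *For all $p\ge1$:*

*(a) if $\Delta>3$, then $\operatorname{eff}_p(\Delta)\ge\kappa$;*

*(b) if $0<\Delta<3$, then $e^{-Cp}\le\operatorname{eff}_p(\Delta)\le Ce^{-\kappa p}$;*

*(c) if $2<\Delta<3$ and $a_k=2\pi\Delta k$ for $1\le k\le p$, then the infimum of $\operatorname{eff}(u)$ over the amplitudes lies between $\kappa p^{-2}$ and $Cp^{-2}$.*

*Proof.* See Appendix C.

**Theorem 3.** *Fix $0<h\le\delta_0/2$.*

*(a) Let $\Delta>3$ and $p\le N^{1/2-\eta}$ for some fixed $\eta>0$. Under Assumptions 1 and 2, for almost every $\beta_*$ and all large $N$,*

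$$
\sup_{\Theta_N}E(\widehat\beta-\beta^0)^2\le C\,\frac{p\log N}{N^5}.
$$

*(b) Let $\Delta<3$, and let the noise be Gaussian and white. There is $C_0$ such that, if $p\ge C_0\log N$, then for every $\beta_*$,*

$$
R_N=(1-o(1))\,\frac{h^2}{N^4}.
$$

*Proof.* See Appendix D.

**Remark.** Both parts apply when $p=\lceil\log^2N\rceil$. At a separation of $3.01$ bins, the LSE then has the rate in (2) up to logarithms. At $2.99$ bins, no estimator asymptotically improves on ignoring the data in the worst case. The latter remains true if $\sigma$ decreases like any fixed power of $N$.

## III. Discussion

Theorem 3(b) applies to every method, including the sequential combined and plugin estimators. It does not contradict [1], where $p$ and the frequencies are fixed. Together with the two-bin threshold of [7], it shows that between two and three bins a scene can be resolvable when the focus is known, while the focus cannot be determined from the scene.

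The construction has a mechanical interpretation. The requirement that frequencies stay real is an equilibrium equation for a chain of repelling charges. A decaying amplitude envelope exerts a force on this chain. An equally spaced chain slides freely and cannot support a sustained force. A weak periodic field pins the chain while hardly changing its gaps, and the pinned chain supports a Gaussian envelope.

The electrostatic idea goes back to Stieltjes [15]. The differential equation in Lemma 3 is of Ince's type [16], and continuation from a pinned state is familiar from Frenkel–Kontorova chains [17].

Some bound on $\delta$ is necessary in Theorem 1(a). The pulse train in (3) is unchanged by $e^{2\pi in^2/m^2}$, for every $N$. This is an exact ambiguity at separation $\Delta=N/m$ and offset $\delta=2\pi\Delta^2$.

## IV. Conclusion

The common chirp rate of model (1) has a sharp local resolution limit of three Fourier bins. Above it, the Fisher information is at least a fixed fraction of its single-component value. Below it, the worst-case information is exponentially small in the number of components, and the loss persists in the non-linear model. We have not determined the behaviour at exactly three bins, the largest admissible $\delta_0$, or whether the factor $p\log N$ in Theorem 3(a) can be reduced.

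## Appendix A

### Stability Above Three Bins

Write $\widehat\psi(\xi)=\int\psi(t)e^{i\xi t}dt$ and $\langle\xi\rangle=1+|\xi|$. Ingham's theorem [4] states that, for a $\Delta$-separated sum and an interval $I$ of length greater than $1/\Delta$, the quantity $\int_I|u|^2$ lies between two positive multiples of $\mathcal P(u)$. The constants depend only on $\Delta$ and $|I|$.

Fix $\ell$ with $1/\Delta<\ell<1/3$.

**Lemma 1.** *Let $\Lambda\subset\mathbb R$ have gaps at least $2\pi\Delta$, and let $x\in\mathbb R$. There is $\psi\in L^2[0,\ell]$ of norm at most $C$ such that $\phi_{\Lambda,x}=\widehat\psi$ equals one at $x$ and vanishes at every $\lambda\in\Lambda$ with $|\lambda-x|\ge\pi\Delta$.*

*Proof.* We use Haraux's averaging argument [14]. Let $f=c_0e^{ixt}+\sum c_\lambda e^{i\lambda t}$ be a finite sum over such $\lambda$. Choose $\eta>0$ with $\ell-2\eta>1/\Delta$. The operation

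$$
f(t)\mapsto f(t)-\frac1{2\eta}\int_{-\eta}^{\eta}e^{-ixs}f(t+s)\,ds
$$

removes the first term and multiplies every other coefficient by a number at least $\kappa$. Ingham's lower bound on $[\eta,\ell-\eta]$ gives $\sum|c_\lambda|^2\le C\|f\|^2_{L^2[0,\ell]}$. His upper bound then gives $|c_0|\le C\|f\|_{L^2[0,\ell]}$. Take $\psi$ representing the functional $f\mapsto c_0$. ∎

The next lemma contains Theorem 1(a).

**Lemma 2.** *Under the hypotheses of Theorem 1(a), $F=e^{i\delta t^2}u-v$ can be written as $\sum_kq_k(t)e^{i\omega_kt}$, with real $\omega_k$ and no more terms than $u$ and $v$ have together, so that*

$$
\delta^2\mathcal P(u)+\sum_k\|q_k\|_{C^1[0,1]}^2\le C\|F\|_N^2 .
$$

*Proof.* Extend the frequency sets of $u$ and $v$ with period $2\pi N$, obtaining $\mathcal A$ and $\mathcal B$, with periodic amplitudes $c_a$ and $d_b$. Pair $a\in\mathcal A$ with $b\in\mathcal B$ if $|a-b|<\pi\Delta$. Each point has at most one partner. Put

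$$
\theta_a=\min\{1,\operatorname{dist}(a,\mathcal B)\},\qquad e_a=|c_a|(|\delta|+\theta_a),\qquad E=\|(e_a)\|_2 .
$$

All sequence norms are over one period.

Fix $\psi_0\in C_c^\infty(0,1-3\ell)$ of integral one. For $x\in\mathcal A\cup\mathcal B$, let

$$
\Phi_x(\xi)=\phi_{\mathcal A,x}(\xi)^2\,\phi_{\mathcal B,x}(\xi)\,\widehat\psi_0(\xi-x).
$$

Let $\phi$ be $\Phi_x$ times a polynomial in $\xi-x$ of degree at most two with bounded coefficients. Then $\phi=\widehat\psi$, where $e^{ixt}\psi(t)$ is supported in $(0,1)$ and has uniformly bounded derivatives of each order. In particular, each derivative of $\phi$ is $O(\langle\xi-x\rangle^{-2})$. Poisson summation and expansion of $e^{i\delta t^2}$ give

$$
\frac1N\sum_nF(n/N)\psi(n/N)=\sum_{a\in\mathcal A}c_a\big\{\phi(a)-i\delta\phi''(a)+O(\delta^2\langle a-x\rangle^{-2})\big\}-\sum_{b\in\mathcal B}d_b\phi(b). \tag{5}
$$

Suppose $|a-x|\ge\pi\Delta$. Then $\phi$ has a double zero at $a$. If $\theta_a<1$, the partner $b$ of $a$ also satisfies $|b-x|\ge\pi\Delta$, by the separation of whichever set contains $x$. It therefore supplies a third zero. Taylor's formula gives $\phi''(a)=O(\theta_a\langle a-x\rangle^{-2})$, and this bound is trivial if $\theta_a=1$. Thus the right side of (5) is

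$$
m_x+O\Big(|\delta|\sum_{a\in\mathcal A}e_a\langle a-x\rangle^{-2}\Big),\qquad m_x=c_a\{\phi(a)-i\delta\phi''(a)\}-d_b\phi(b).
$$

In $m_x$, the points $a,b$ are those at distance less than $\pi\Delta$ from $x$, and a term is omitted if there is no such point.

Choose one such $\psi$ for each $x$ in a period of $\mathcal A$, or of $\mathcal B$. By Poisson summation, their Gram matrix for $\|\cdot\|_N$ has entries $O(\sum_l\langle x-x'+2\pi Nl\rangle^{-2})$, and hence bounded absolute row sums. Schur's test, applied to this matrix and to the error terms, yields

$$
\|(m_x)\|_2\le C(\|F\|_N+|\delta|E).
$$

We use the following choices.

| Centre $x$ | $\phi$ | $m_x$ |
|---|---|---|
| unpaired $a$ | $\Phi_a$ | $c_a(1+O(\delta))$ |
| paired $a$ | $(\xi-a)(\xi-b)\Phi_a$ | $-2i\delta c_a+O(\delta e_a)$ |
| paired $a$ | $(\xi-b)\Phi_a$ | $c_a(a-b)+O(\delta c_a)$ |
| paired $b$ | $\Phi_b$ | $c_a-d_b+O(e_a)$ |
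| unpaired $b$ | $\Phi_b$ | $-d_b$ |

The first three rows, in order, give $E\le C(\|F\|_N+|\delta|E)$. For small $\delta_0$ it follows that $E\le C\|F\|_N$. The last two rows give the same bound for the paired differences $c_a-d_b$ and the unpaired $d_b$.

For a pair, take frequency $a$ and $q(t)=c_ae^{i\delta t^2}-d_be^{i(b-a)t}$. Its $C^1$ norm is at most $C(e_a+|c_a-d_b|)$. Keep each unpaired term separately. ∎

## Appendix B

### A. A Pinned Periodic Configuration

Fix $\Delta<3$. Choose an even $m$ with $3-2/m>\Delta$, and put $L=3m/2-1$. For $0<r<1$, define

$$
G(\xi)=1+r^2-2r\cos\xi,\qquad
\mathcal E=\frac12\sum_{j=1}^m\log G(a_j)-3\sum_{j<k}\log\Big|\sin\frac{a_j-a_k}2\Big| .
$$

Let $0\le a_1<\dots<a_m<2\pi$ minimise $\mathcal E$, and extend by $a_{k+m}=a_k+2\pi$.

As $r\to0$, the first sum tends to zero uniformly. The remaining part of $\mathcal E$ is minimised only at equally spaced points, by the equality case of Hadamard's inequality for the Vandermonde determinant. So all gaps tend to $2\pi/m$. We can therefore fix $r>0$ and $L_0<L$ with

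$$
2L_0\min_k(a_{k+1}-a_k)>2\pi\Delta . \tag{6}
$$

For bounded real sequences, define

$$
(Hy)_j=\tfrac12(\log G)''(a_j)\,y_j+3\sum_{k\in\mathbb Z,\,k\ne j}\frac{y_j-y_k}{(a_j-a_k)^2}.
$$

Since $\sum_\nu(z-2\pi\nu)^{-2}=1/(4\sin^2(z/2))$, the restriction of $H$ to $m$-periodic sequences is the Hessian of $\mathcal E$.

**Lemma 3.** *If $y$ is bounded and $Hy=0$, then $y=0$.*

*Proof.* First suppose that $y$ is $m$-periodic. Put

$$
P(\xi)=\prod_{j=1}^m\sin\frac{\xi-a_j}2,\qquad
\mathcal MQ=3GQ''-G'Q'-rmL\cos\xi\;Q .
$$

The operator $\mathcal M$ preserves the real trigonometric polynomials of degree at most $m/2$, because the coefficients of $e^{\pm i(m/2+1)\xi}$ cancel. Any such polynomial vanishing at all the $a_j$ is a multiple of $P$. For arbitrary distinct nodes, logarithmic differentiation gives

$$
(\mathcal MP)(a_j)=-2G(a_j)P'(a_j)\,\partial\mathcal E/\partial a_j . \tag{7}
$$

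At the minimiser, therefore, $\mathcal MP=\mu P$ for a constant $\mu$.

Move the nodes to $a_j+\varepsilon y_j$, and let $Q$ be the derivative of $P$ at $\varepsilon=0$. Since $Hy=0$, the right side of (7) is $O(\varepsilon^2)$. The left side equals $(\mathcal M-\mu)P$ at the moving node, and $(\mathcal M-\mu)P$ vanishes identically when $\varepsilon=0$. Differentiation shows that $(\mathcal M-\mu)Q$ vanishes at every $a_j$. Hence $(\mathcal M-\mu)Q=\mu'P$ for a constant $\mu'$.

The Wronskian $W=PQ'-P'Q$ then satisfies

$$
(G^{-1/3}W)'=\tfrac13\mu'G^{-4/3}P^2 .
$$

Integration over a period gives $\mu'=0$. So $W^3$ is a constant multiple of $G$. As $W$ is a trigonometric polynomial and $G$ has degree exactly one, $W=0$. Finally $W(a_j)=y_jP'(a_j)^2$, so $y=0$.

The Hessian at the minimiser is thus positive definite. Its off-diagonal entries are negative, so Perron's theorem gives a positive periodic $w$ with $Hw=\mu_0w$ and $\mu_0>0$.

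For a general bounded solution, write $y_j=w_jz_j$. Then

$$
\mu_0w_jz_j+3\sum_{k\ne j}\frac{w_k(z_j-z_k)}{(a_j-a_k)^2}=0 .
$$

With $K_j=3\sum_{k\ne j}w_k(a_j-a_k)^{-2}$, this gives

$$
|z_j|\le\frac{K_j}{K_j+\mu_0w_j}\sup_k|z_k| .
$$

The ratios are periodic and less than one. Hence $z=0$. ∎

### B. A Non-degenerate Solution of the Linearised Problem

Let $\mathcal R(\xi)=(1-re^{i\xi})/P(\xi)^3$. This function has period $2\pi$. Outside small fixed discs about its poles,

$$
|\mathcal R(\xi)|\le Ce^{-L|\operatorname{Im}\xi|}. \tag{8}
$$

Expand

$$
\mathcal R(a_j+z)=\gamma_jz^{-3}(1+ib_jz+e_jz^2+\cdots),\qquad\gamma_j\ne0 .
$$

The first derivative of $\log|z^3\mathcal R(a_j+z)|$ along the real axis at zero is $\partial\mathcal E/\partial a_j=0$. So $b_j$ is real. The second derivative gives

$$
b_j^2+2\operatorname{Re}e_j=\tfrac12(\log G)''(a_j)+3\sum_{k\in\mathbb Z,\,k\ne j}(a_j-a_k)^{-2}. \tag{9}
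$$

For $x=(a_j,s_j,c_j,d_j)_{j=1}^m$, with $a_j,s_j$ real and $c_j,d_j$ complex, put

$$
f(x,t)=\sum_{j=1}^m\{ic_j(t^2+s_jt)+d_j\}e^{ia_jt}.
$$

We regard $x$ as a point of $\mathbb R^{6m}$. Let $x_*$ consist of the minimising nodes and

$$
s_j=2b_j,\qquad c_j=i\gamma_j/2,\qquad d_j=\gamma_je_j .
$$

Then $f(x_*,t)$ is the sum of the residues of $\mathcal R(\xi)e^{i\xi t}$ at $a_1,\dots,a_m$. Integrating around a period strip and using (8), we obtain

$$
f(x_*,l)=0\qquad\text{for integers }|l|<L. \tag{10}
$$

Let $\mathbf g(t)=\nabla_xf(x_*,t)\in\mathbb C^{6m}$.

**Lemma 4.** *For every real $t$, the vectors $\mathbf g(l+t)$ with $|l+t|<L$, together with the vectors $\overline{\mathbf g(l-t)}$ with $|l-t|<L$, where $l\in\mathbb Z$, are linearly independent over $\mathbb C$.*

*Proof.* Suppose $\sum\eta_l\mathbf g(l+t)+\sum\eta_l'\overline{\mathbf g(l-t)}=0$. For $z\in\{1,i\}$, put

$$
\phi(\xi)=\sum z\eta_le^{i(l+t)\xi}+\sum\overline{z\eta_l'}\,e^{i(l-t)\xi}.
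$$

It suffices to show that $\phi=0$ for both values of $z$, since the two sums then vanish separately.

Multiply the assumed relation by $ze^{2\pi i\nu t}$, $\nu\in\mathbb Z$, and take real parts. The result says that

$$
(a,s,c,d)\mapsto\operatorname{Re}\{-ic\phi''(a)+cs\phi'(a)+d\phi(a)\}
$$

is stationary at $(a_k,s_k,c_k,d_k)$ for every $k\in\mathbb Z$, the coefficients being extended periodically. Variation of $d$, $c$, $s$ and $a$ gives, respectively, at $a_k$,

$$
\phi=0,\qquad \tfrac12\phi''+ib_k\phi'=0,\qquad y_k:=\gamma_k\phi'\in\mathbb R,\qquad
\operatorname{Re}\{\gamma_k(\tfrac12\phi'''+ib_k\phi''+e_k\phi')\}=0. \tag{11}
$$

The sequence $y$ is bounded, and the principal part of $\phi\mathcal R$ at $a_k$ is $y_k(\xi-a_k)^{-2}$. Subtracting all these principal parts leaves an entire function. Since $\phi$ has frequencies in $(-L,L)$, (8) and the maximum principle show that this function is bounded and tends to zero as $\operatorname{Im}\xi\to\infty$. By Liouville's theorem,

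$$
\phi(\xi)\mathcal R(\xi)=\sum_k\frac{y_k}{(\xi-a_k)^2}. \tag{12}
$$

Compare the constant terms at $a_j$ and use (11):

$$
3\sum_{k\ne j}\frac{y_k}{(a_j-a_k)^2}
=\operatorname{Re}\{\gamma_j(\tfrac12\phi'''+\tfrac32ib_j\phi''+3e_j\phi')\}
=(b_j^2+2\operatorname{Re}e_j)\,y_j .
$$

By (9), this is $Hy=0$. Lemma 3 and (12) give $\phi=0$. ∎

### C. Perturbing Each Period Separately

Fix $L_0<L_1<L_2<L$, and let $K=[-L_2,L_2]$. If functions $\varphi_\nu$ are uniformly bounded in $C^2(K)$, then $\sum_\nu e^{2\pi i\nu t}\varphi_\nu(t)$ converges as a distribution on the interior of $K$, by two integrations by parts.

**Lemma 5.** *For every sufficiently small $\varrho>0$ there is $\eta>0$ with the following property. If each $f_\nu$, $\nu\in\mathbb Z$, is within $\eta$ of $f$ in $C^3(\{|x-x_*|\le1\}\times K)$, then there are $x_\nu$ with $|x_\nu-x_*|\le\varrho$ such that*

$$
\sum_\nu e^{2\pi i\nu t}f_\nu(x_\nu,t)=0\quad\text{on }(-L_1,L_1). \tag{13}
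$$

*Proof.* There is a smooth $\mathbf h:K\to\mathbb C^{6m}$ such that, for the bilinear dot product and integers $l$,

$$
\mathbf g(l+t)\cdot\mathbf h(t)=\mathbf 1_{l=0}\quad(l+t\in K),\qquad
\overline{\mathbf g(l-t)}\cdot\mathbf h(t)=0\quad(l-t\in K). \tag{14}
$$

Indeed, near any $t_0\in K$, all the required indices are among those in Lemma 4 at $t_0$. The corresponding matrix has full row rank nearby, and so has a smooth right inverse. A partition of unity joins these local solutions.

Choose a smooth real $\chi$ supported in the interior of $K$ and equal to one on $[-L_1,L_1]$. Define

$$
(\mathcal J\varphi)_\nu=2\operatorname{Re}\sum_{\nu'}\int\chi(t)\mathbf h(t)\varphi_{\nu'}(t)e^{2\pi i(\nu'-\nu)t}dt\in\mathbb R^{6m}.
$$

Integration by parts gives $\sup_\nu|(\mathcal J\varphi)_\nu|\le C\sup_\nu\|\varphi_\nu\|_{C^2}$. Moreover,

$$
\sum_\nu e^{2\pi i\nu t}\,\mathbf g(t)\cdot(\mathcal J\varphi)_\nu=\sum_\nu e^{2\pi i\nu t}\varphi_\nu(t)\quad\text{on }(-L_1,L_1). \tag{15}
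$$

To see this for finitely many non-zero $\varphi_\nu$, put $\Gamma=\chi\sum_\nu e^{2\pi i\nu t}\varphi_\nu$. By Poisson summation, the left side is

$$
\mathbf g(t)\cdot\sum_l\big\{(\Gamma\mathbf h)(l+t)+\overline{(\Gamma\mathbf h)(l-t)}\big\},
$$

which equals $\Gamma(t)$ by (14). The general case follows by dominated convergence against test functions.

For a sequence $z=(z_\nu)$ with $\sup_\nu|z_\nu|\le\varrho$, let

$$
\varphi_\nu(z)=f_\nu(x_*+z_\nu,\cdot)-f(x_*,\cdot)-\mathbf g\cdot z_\nu .
$$

The map $z\mapsto-\mathcal J\varphi(z)$ has size at most $C(\eta+\varrho^2)$ and Lipschitz constant at most $C(\eta+\varrho)$. For small $\varrho$, and then small $\eta$, it is a contraction of this ball. At its fixed point, put $x_\nu=x_*+z_\nu$.

By (15), the sum in (13) reduces to $f(x_*,t)\sum_\nu e^{2\pi i\nu t}$. The last series is the sum of the unit point masses at the integers, so (10) proves (13). ∎

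### D. Proof of Theorem 1(b)

We choose the $f_\nu$ so that Gaussian smoothing turns them into exact chirps. Let $M$ be a large integer, and put

$$
\tau=\lambda/M,\qquad\rho=(1+4i\tau\delta)^{-1},\qquad\omega=a_j+2\pi\nu,\qquad\omega'=\omega-\delta s_j ,
$$

where $\lambda>0$ is a small constant. For $|\nu|>M$ let $f_\nu=f$. For $|\nu|\le M$ let

$$
f_\nu(x,t)=\frac1\delta\sum_{j=1}^me^{ia_jt}\Big[c_j\exp\{\rho\delta(it^2+4\tau\omega t)\}-(c_j-\delta d_j)e^{-i\delta s_jt}\Big].
$$

This is a smooth function of $(\delta,\tau,\tau\nu,x,t)$, also at $\delta=0$, and it equals $f$ when the first three variables vanish. Lemma 5 therefore applies for a fixed small $\lambda$ and all small $\delta$, uniformly in $M$.

From now on, the parameters of block $\nu$ are the coordinates of $x_\nu$. Take $\varrho$ and $\delta$ small enough that the $c_j$ stay bounded away from zero and both families $\{\omega\}$ and $\{\omega'\}$ satisfy (6).

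Since $i(\rho-1)=4\tau\delta\rho$, for $|\nu|\le M$ we have

$$
e^{2\pi i\nu t}f_\nu(x_\nu,t)=\frac1\delta\sum_j\big[c_je^{i\rho(\omega t+\delta t^2)}-(c_j-\delta d_j)e^{i\omega't}\big].
$$

Let $k_\tau(t)=(4\pi\tau)^{-1/2}e^{-t^2/(4\tau)}$. Completing the square gives

$$
k_\tau*e^{i\rho(\omega t+\delta t^2)}=\rho^{-1/2}e^{-\tau\rho\omega^2}e^{i(\omega t+\delta t^2)},\qquad
k_\tau*e^{i\omega't}=e^{-\tau\omega'^2}e^{i\omega't}.
$$

The smoothed blocks with $|\nu|\le M$ therefore add up to $\delta^{-1}(e^{i\delta t^2}u-v)$, where

$$
u=\sum_{|\nu|\le M}\sum_jc_j\rho^{-1/2}e^{-\tau\rho\omega^2}e^{i\omega t},\qquad
v=\sum_{|\nu|\le M}\sum_j(c_j-\delta d_j)e^{-\tau\omega'^2}e^{i\omega't}. \tag{16}
$$

On $[-L_0,L_0]$, the remaining smoothed blocks contribute at most

$$
C\sum_{|\nu|>M}\nu^2e^{-\tau\nu^2}\le Ce^{-\lambda M/2}.
$$

It remains to bound the sum of all the smoothed blocks. Choose $\chi_1\in C_c^\infty(-L_1,L_1)$ equal to one on a neighbourhood of $[-L_0,L_0]$. By (13), this sum is

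$$
\sum_\nu\int(1-\chi_1(t'))\,k_\tau(t-t')f_\nu(x_\nu,t')e^{2\pi i\nu t'}dt'. \tag{17}
$$

The functions $f_\nu(x_\nu,t')$ and their first two derivatives are bounded by $Ce^{t'^2}$, uniformly in $\nu$, $M$ and small $\delta$. For $|t|\le L_0$, the integrand is supported where $|t-t'|\ge\kappa$. Two integrations by parts bound the $\nu$th term by $C\langle\nu\rangle^{-2}e^{-\kappa/\tau}$. Since $1/\tau=M/\lambda$, we conclude that

$$
\sup_{|t|\le L_0}|e^{i\delta t^2}u-v|\le C\delta e^{-\kappa M}.
$$

Each sum in (16) has $(2M+1)m$ terms. The block $\nu=0$ shows that both powers are bounded below, so multiplication by a constant makes them at least one.

Finally, replace $t$ by $L_0(2t-1)$. This replaces $\delta$ by $4L_0^2\delta$ and introduces an affine phase, which we absorb into $u$. By (6), both sums are now $\Delta$-separated. Take the largest $M$ with $(2M+1)m\le p$. For the finitely many $p$ for which $M$ is too small, use $u=v=1$ and enlarge $C$. ∎

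## Appendix C

### A. The Information Formula

Let $F$ denote the sum inside (4). The derivative of the mean of $y(n)$ in the direction $(N^{-2},s_k/N,d_k)$ of $(\beta,\alpha_k,c_k)$ is $\operatorname{Re}\{e^{i\beta^0n^2}F(n/N)\}$. Its average square tends to $\frac12\int_0^1|F|^2$. Indeed, the term containing $e^{2i\beta^0n^2}$ averages to zero by Weyl's equidistribution theorem and partial summation.

The same calculation gives convergence of the whole scaled information matrix. The limit is non-singular because the functions $t^je^{ia_kt}$ are linearly independent. Taking the Schur complement for $\beta$ proves the statement following (4).

### B. Proof of Theorem 2(a) and (b)

For (a), apply Theorem 1(a), with separation $(3+\Delta)/2$, to $u$ and

$$
v=\sum_k(c_k-\delta d_k)e^{i(a_k-\delta s_k)t}.
$$

Let $N\to\infty$, divide by $\delta$, and let $\delta\to0$.

For the upper bound in (b), fix $M$ in Appendix B. The frequencies and amplitudes of $u$ and $v$ are bounded and differ by $O(\delta)$. Along a subsequence $\delta\to0$, the function $\delta^{-1}(e^{i\delta t^2}u-v)$ therefore converges to a sum of the form in (4). This sum is bounded by $Ce^{-\kappa p}$, and the limit of $u$ is $\Delta$-separated with power at least one.

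For the lower bound, we use two inequalities for sums of $n$ exponentials with real frequencies [18, Lemma 12.2 and Theorem 2.3]. The first is due to Turán. For $T\ge1$,

$$
\sup_{[0,T]}|F|\le(2eT)^n\sup_{[0,1]}|F|,\qquad
\sup_{[0,1]}|F|\le\frac{\pi n}2\|F\|_{L^2[0,1]}.
$$

By letting frequencies coalesce, these apply to the sum in (4) with $n=3p$. Take $T=4/\Delta$. Part (a), applied to $F(Tt)$, gives $\sup_{[0,T]}|F|\ge\kappa\mathcal P(u)^{1/2}$, and the lower bound follows. ∎

### C. Proof of Theorem 2(c)

Now let $T=1/\Delta$, so that $2T<1<3T$. Write $F=it^2u+itw+v$, where $w=\sum c_ks_ke^{ia_kt}$ and $v=\sum d_ke^{ia_kt}$. The functions $u,w,v$ have period $T$. Norms of periodic functions below are in $L^2[0,T]$, and that of $F$ is in $L^2[0,1]$. We have

$$
F(t+T)-F(t)=iT\{(2t+T)u+w\},\qquad F(t+2T)-2F(t+T)+F(t)=2iT^2u .
$$

The second identity bounds the norm of $u$ on $[0,1-2T]$ by $C\|F\|$. Let $\chi$ be smooth, real, $T$-periodic, and equal to $2t+T$ on $[1-2T,T]$. Then

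$$
\|\chi u+w\|\le C\|F\|,\qquad\int_0^T\chi'|u|^2\ge2\|u\|^2-C\|F\|^2 .
$$

Because the $s_k$ are real, $\operatorname{Re}\int_0^Tw\overline{u'}=0$. Hence

$$
\int_0^T\chi'|u|^2=-2\operatorname{Re}\int_0^T(\chi u+w)\overline{u'}\le Cp\|F\|\,\|u\| .
$$

It follows that $\|F\|\ge\kappa\|u\|/p$.

Conversely, fix $t_0\in(1-2T,T)$, and take

$$
c_k=\sin\Big(\frac{\pi k}{p+1}\Big)e^{-ia_kt_0},\qquad F=i(t-t_0)(t-t_0-T)u .
$$

The only points of $t_0+T\mathbb Z$ in $[0,1]$ are $t_0$ and $t_0+T$. So $|F|\le C|(1-e^{2\pi i(t-t_0)/T})u|$ on $[0,1]$. This multiplier takes first differences of the sine coefficients, and Parseval's identity gives $\|F\|\le C\|u\|/p$. ∎

## Appendix D

### A. Risk of the LSE Above Three Bins

Define

$$
W_N=\max_{n\le N}\sup_\omega\Big|\sum_{l=1}^ne^{i(\omega l+2\beta_*l^2)}\Big|,\qquad
Z_N=\max_{n\le N}\sup_\omega\Big|\sum_{l=1}^nX(l)e^{i(\omega l+\beta_*l^2)}\Big| .
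$$

Weyl differencing gives

$$
W_N^2\le N+2\sum_{k=1}^N\min\{N,|\sin2\beta_*k|^{-1}\}.
$$

The right side increases with $N$, and its integral over a period of $\beta_*$ is $O(N\log N)$. The Borel–Cantelli lemma along $N=2^j$ gives $W_N^2=O(N\log^3N)$ for almost every $\beta_*$. Thus $pW_N=o(N)$.

Also $EZ_N^2\le CN\log N$. By Minkowski's inequality it suffices to prove this for i.i.d. noise, which we symmetrise with independent signs. Bernstein's inequality for trigonometric polynomials reduces the supremum, within a factor two, to $O(N)$ values of $\omega$. Hoeffding's inequality for the resulting $O(N^2)$ sums bounds the conditional second moment by $C\log N\sum_l\epsilon(l)^2$.

Let $u^0$ and $\widehat u$ be the true and fitted sums. Put

$$
\delta=N^2(\widehat\beta-\beta^0),\qquad F=e^{i\delta t^2}\widehat u-u^0,\qquad D(n)=e^{i\beta^0n^2}F(n/N).
$$

Since $|\delta|\le2h\le\delta_0$, Lemma 2 decomposes $F$ with $\sum_k\|q_k\|_{C^1}\le C\sqrt p\,\|F\|_N$. The factor $e^{iN^2(\beta^0-\beta_*)t^2}$ has bounded $C^1$ norm. Partial summation therefore gives

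$$
\Big|\sum_nD(n)^2\Big|\le CpW_N\|F\|_N^2,\qquad
\Big|\sum_nX(n)D(n)\Big|\le C\sqrt p\,Z_N\|F\|_N .
$$

For large $N$, the first bound implies $\sum_n(\operatorname{Re}D(n))^2\ge N\|F\|_N^2/4$. The same argument with the second sum equal to zero shows that the criterion is coercive in the amplitudes, so its minimum is attained.

The least squares inequality

$$
\sum_n(\operatorname{Re}D(n))^2\le2\sum_nX(n)\operatorname{Re}D(n)
$$

now gives $\|F\|_N\le C\sqrt p\,Z_N/N$. Since $\mathcal P(\widehat u)\ge1$, Lemma 2 yields $E\delta^2\le Cp\log N/N$. This proves Theorem 3(a). ∎

### B. Minimax Risk Below Three Bins

Apply Theorem 1(b) with $\delta=2h$ and at most $p'=\lceil C_0\log N\rceil$ terms. For large $N$, the frequencies are also separated modulo $2\pi N$. Thus

$$
(u,\ \beta_*+h/N^2)\qquad\text{and}\qquad(v,\ \beta_*-h/N^2)
$$

belong to $\Theta_N$. Their means differ by at most $Ce^{-\kappa p'}$ at each observation. The total variation distance $V_N$ between the two Gaussian laws is therefore at most $C\sqrt N\,e^{-\kappa p'}/\sigma$, which tends to zero if $C_0$ is large.

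For any value of an estimator, the average of its squared errors at these two rates is at least $h^2N^{-4}$. Integrating against the minimum of the two densities gives $R_N\ge(1-V_N)h^2N^{-4}$. The constant estimator $\beta_*$ gives the matching upper bound. ∎

## References

[1] A. Shukla, D. Kundu, A. Mitra and R. Grover, "On estimating parameters of a multi-component chirp model with equal chirp rates," arXiv:2302.07098, 2023.

[2] S. Barbarossa, A. Scaglione and G. B. Giannakis, "Product high-order ambiguity function for multicomponent polynomial-phase signal modeling," *IEEE Trans. Signal Process.*, vol. 46, 1998.

[3] A. Lahiri, D. Kundu and A. Mitra, "Estimating the parameters of multiple chirp signals," *J. Multivariate Anal.*, vol. 139, 2015.

[4] A. E. Ingham, "Some trigonometrical inequalities with applications to the theory of series," *Math. Z.*, vol. 41, 1936.

[5] A. Moitra, "Super-resolution, extremal functions and the condition number of Vandermonde matrices," *Proc. STOC*, 2015.

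[6] M. Ferreira Da Costa and U. Mitra, "On the stability of super-resolution and a Beurling–Selberg type extremal problem," arXiv:2202.02932, 2022.

[7] M. Hockmann, "Analysis of the sparse super resolution limit using the Cramér–Rao lower bound," arXiv:2311.03178, 2023.

[8] B. Diederichs, "Well-posedness of sparse frequency estimation," arXiv:1905.08005, 2019.

[9] S. F. Yau and Y. Bresler, "Worst case Cramér–Rao bounds for parametric estimation of superimposed signals with applications," *IEEE Trans. Signal Process.*, vol. 40, 1992.

[10] C. Wen, J. Lu, Q. Jiang and C. K. Chui, "Fisher information and the minimum mean-square error for locating closely spaced point sources," arXiv:2610.32018, 2026.

[11] Q. Lian, J. Zhu and L. Cao, "Quantum limits of blind superresolution imaging," arXiv:2610.28089, 2026.

[12] D. Ullrich, "Divided differences and systems of nonharmonic Fourier series," *Proc. Amer. Math. Soc.*, vol. 80, 1980.

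[13] C. Baiocchi, V. Komornik and P. Loreti, "Ingham–Beurling type theorems with weakened gap conditions," *Acta Math. Hungar.*, vol. 97, 2002.

[14] A. Haraux, "Séries lacunaires et contrôle semi-interne des vibrations d'une plaque rectangulaire," *J. Math. Pures Appl.*, vol. 68, 1989.

[15] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975, §§6.7–6.8.

[16] W. Magnus and S. Winkler, *Hill's Equation*, Interscience, 1966.

[17] S. Aubry, R. S. MacKay and C. Baesens, "Equivalence of uniform hyperbolicity for symplectic twist maps and phonon gap for Frenkel–Kontorova models," *Physica D*, vol. 56, 1992.

[18] T. Erdélyi, "Inequalities for exponential sums," *Sb. Math.*, vol. 208, 2017; numbering as in arXiv:1602.02315.
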